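\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sph}{\mathrm{S}}
\let\O\undefined
\let\Re\undefined
\let\Im\undefined
\DeclareMathOperator{\O}{O}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\nand}{nand}

\begin{document}
\title{Stiefel cubic optimization is exponentially hard under ETH}
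\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim, and Ye showed that unconstrained cubic optimization over the Stiefel manifold $\V(k,n)$ is NP-hard. We determine how far this can be improved. Assuming the exponential time hypothesis (ETH), finding the maximum of a cubic with $kn$-bit integer coefficients to additive error $1$ takes time $2^{\Theta(kn)}$. This holds (i) for every fixed $k$; (ii) for $k$ growing with $n$, under a mild regularity condition; (iii) for the orthogonal group $\O(n)$. The case $k=1$ gives a tight $2^{\Omega(n)}$ bound for the spectral norm of an $n\times n\times n$ tensor with $O(n)$-bit entries, where Nesterov's reduction gives $2^{\Omega(\sqrt n)}$. Under the same hypothesis we rule out approximation schemes whose running time is $2^{o(kn)}$ times a polynomial in the input size and $1/\varepsilon$.
\end{abstract}
\maketitle

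\section{Introduction}\label{sec:intro}

On the unit sphere in $\R^n$, degrees two and four are well understood. A quadratic can be maximized in polynomial time. A quartic such as $\sum_i (x_i^2-1/n)^2$ cuts out the vertices of a cube, so quartic optimization contains Boolean problems in $n$ variables and needs time $2^{\Omega(n)}$ under the exponential time hypothesis (ETH). Degree three has been less clear. Nesterov \cite{Nes} proved that cubic programming (CP) over the sphere is NP-hard, but he spends about $N^2$ variables on a graph with $N$ vertices. Under ETH this gives a lower bound of $2^{\Omega(\sqrt n)}$, whereas the general algorithms take time $2^{O(n)}$.

The gap widens on other manifolds. In their study of the hardness of manifold optimization, Lai, Lim, and Ye \cite[Theorem~7.2]{LLY} showed that, unless $\mathrm{P}=\mathrm{NP}$, there is no FPTAS for CP over the Stiefel manifold $\V(k,n)$ or the orthogonal group $\O(n)$. They apply Nesterov's cubic to one column of the matrix variable. Lai, Lim, and Tang \cite[Theorem~3.1]{LLT} later encoded max-cut on $k$ vertices in its $k$ diagonal entries. Both reductions use a small part of a manifold of dimension $\Theta(kn)$. We will show that a constant fraction of the dimension can be used, which is the most one can hope for:
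\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll}
\textsc{manifold} & \textsc{from} \cite{Nes,LLY,LLT} & \textsc{this article} & \textsc{sections}\\\hline
sphere $\Sph^{n-1}$ & $2^{\Omega(\sqrt n)}$ & $2^{\Theta(n)}$ & \ref{sec:sphere}, \ref{sec:upper}\\
Stiefel manifold $\V(k,n)$ & $2^{\Omega(\sqrt n+k)}$ & $2^{\Theta(kn)}$ & \ref{sec:stiefel}, \ref{sec:upper}\\
orthogonal group $\O(n)$ & $2^{\Omega(n)}$ & $2^{\Theta(n^2)}$ & \ref{sec:stiefel}, \ref{sec:upper}
\end{tabular}
\end{center}
The lower bounds assume ETH. The problem in the third column is to find the maximum to additive error $1$ when the coefficients are integers of at most $kn$ bits, so the relative accuracy is exponentially small. The number $k$ may be fixed or may grow with $n$ as in Definition~\ref{def:regime}. The upper bounds are standard; our contribution is the lower bounds.

For coefficients of $b=\lceil(kn)^\beta\rceil$ bits, with rational $0<\beta\le1$, we obtain the lower bound $2^{\Omega(\sqrt{bkn})}$. We do not claim that it is tight when $\beta<1$. Still assuming ETH, we exclude approximation schemes whose running time is $2^{o(kn)}$ times a polynomial in the input size and $1/\varepsilon$. We also get tight exponential bounds for the tensor spectral norm, hyperbolicity of cubic forms, quartically regularized cubic minimization, and containment of a ball in a spectrahedron.

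To our knowledge the bounds are new even for $k=1$. The NP-hardness proofs for the spectral norm in \cite{HLZ,HL} and for hyperbolicity in \cite{Sau} build on Nesterov's construction and inherit its square root. The ETH bounds of Harrow and Montanaro \cite{HM} concern constant accuracy and are quasipolynomial. Better analysis of Nesterov's cubics will not remove the square root. They have one variable for each edge of the graph whose clique number they compute, and the clique number of a graph with $m$ edges can be found in time $2^{O(\sqrt m)}$ times a polynomial. One could try to save variables by writing $\sum_{i<j\le N}x_i^2x_j^2$ as a sum of few squares. This leads to Hurwitz's problem on composition formulas, where the shortest construction we know of, due to Hrube\v{s} \cite{Hru}, has $O(N^{1.62})$ squares.

Our reduction instead stores many Boolean variables in the digits of one angle. A circuit whose wires carry unit complex numbers reads off the digits and evaluates a formula (Section~\ref{sec:circle}). The squared residual of a gate is a quartic, but because the wires have modulus one, its quartic part can be cancelled at a second-order cost. This yields a cubic penalty on the product of a torus and a ball (Section~\ref{sec:ball}). The torus has small dimension, so Nesterov's lifting can now move the problem to a sphere with only a constant-factor increase in dimension (Section~\ref{sec:sphere}). Finally, a linear section of $\V(k,n)$ projects onto a sphere of dimension $\Omega(kn)$ (Section~\ref{sec:stiefel}).

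Several ingredients have precedents. Plaisted \cite{Pla} encoded a truth assignment in a single point of the unit circle. Pardalos and Vavasis \cite{PV} showed that one nonconvex direction is enough for NP-hardness. Sums of squared residuals of the angle-doubling map appear in Nesterov's Chebyshev--Rosenbrock functions \cite{GO}.

\subsection*{Notations} We write $\Sph^{n-1}$ for the unit sphere in $\R^n$, $\V(k,n)\coloneqq\{X\in\R^{n\times k}:X^\tp X=I\}$, and $\O(n)\coloneqq\V(n,n)$. The unit circle in $\CC$ is $\TT$. We identify $\CC$ with $\R^2$, and a real-valued polynomial on $\CC^m$ means a polynomial in the real and imaginary parts of the coordinates. The norm $\lVert\,\cdot\,\rVert$ and inner product $\langle\,\cdot\,,\cdot\,\rangle$ are Euclidean for vectors and Frobenius for matrices. For a polynomial $f$, the sum of the absolute values of its coefficients is $\lVert f\rVert_1$. A \emph{cubic} has degree at most three and a \emph{cubic form} is homogeneous of degree three. Logarithms are to base two.

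\section{Background and assumptions}\label{sec:back}

We work in the Turing bit model. A polynomial is \emph{$b$-bit} if its coefficients are integers of absolute value less than $2^b$. We write $f_{\max}$ and $f_{\min}$ for the extreme values of $f$ on the manifold at hand.

\begin{definition}[Cubic programming]\label{def:CP}
An algorithm solves \emph{$b$-bit CP over $\V(k,n)$} if, given a $b$-bit cubic $f$ on $\R^{n\times k}$, it returns a rational number within $1$ of $f_{\max}$. An \emph{approximation scheme} takes a cubic $f$ with integer coefficients and a rational $\varepsilon>0$, and returns a rational number within $\varepsilon(f_{\max}-f_{\min})$ of $f_{\max}$.
\end{definition}

The error measure for schemes is that of \cite{LLY}. We ask only for a value, so our lower bounds also apply to algorithms that return a nearly optimal rational point.

\begin{definition}[Regime]\label{def:regime}
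A \emph{regime} is an integer-valued function $k=k(n)$, computable in time polynomial in $n$, such that $1\le k(n)\le n$ and $k(n+1)\le2k(n)$ for all $n$.
\end{definition}

Examples are $\min(k_0,n)$ for a fixed $k_0$, as well as $\lceil\sqrt n\,\rceil$, $\lceil n/2\rceil$, and $n$.

A \emph{formula of size $N$}, where $N\ge2$, is a nonempty conjunction of at most $N$ clauses in at most $N$ variables, each clause being a disjunction of one, two, or three literals. ETH \cite{IP} asserts that, for some $\delta>0$, no algorithm solves 3SAT on $N$ variables in time $O(2^{\delta N})$. By the sparsification lemma \cite{IPZ}, it implies the following statement, which is the only form we use:
\begin{equation}\label{eq:ETH}
\text{for some $\delta>0$, satisfiability of formulas of size $N$ is not decidable in time $O(2^{\delta N})$.}
\end{equation}
Our reductions are deterministic, so the lower bounds extend to randomized algorithms under the randomized version of ETH.

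\section{Maximizers of cubics on spheres}\label{sec:max}

The two observations in this section are not used later, but they explain the shape of the reduction. The first shows why the usual encoding of independent bits fails in degree three.

\begin{proposition}[No squares of maximizers]\label{prop:four}
If a cubic has finitely many global maximizers on a sphere, then no four of them are coplanar.
\end{proposition}
\begin{proof}
Four coplanar points of a sphere lie on a circle in that sphere. On this circle $f_{\max}-f$ is a trigonometric polynomial of degree at most three. Unless it vanishes identically, it has at most six zeros counted with multiplicity. Four maximizers would give eight.
\end{proof}

In particular, no affine copy of $\{-1,1\}^N$ with $N\ge2$ is the set of maximizers of a cubic on a sphere. Exponentially many maximizers can nevertheless be produced by doubling an angle.

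\begin{proposition}[Exponentially many maximizers]\label{prop:many}
Let $n=2N+1\ge3$, $a_1=3$, and $a_2=\dots=a_N=1$. The cubic form
\[
F(z)=\sum_{j=1}^N a_j\Re(z_{j-1}^2\bar z_j),\qquad z_0,\dots,z_{N-1}\in\CC,\quad z_N\in\R,
\]
has finitely many global maximizers on $\Sph^{n-1}$, and there are at least $2^{(n+1)/2}$ of them.
\end{proposition}
\begin{proof}
Let $x_j=\lvert z_j\rvert$ and $H(x)=\sum_ja_jx_{j-1}^2x_j$. Then $F(z)\le H(x)$, and $F_{\max}$ equals the maximum of $H$ over $\Sph^N$. Using only $x_0$ and $x_1$ gives $F_{\max}\ge2/\sqrt3>1$. Let $x$ be a nonnegative maximizer of $H$. Since $H\le1$ when $x_0=0$, we have $x_0>0$. With $\lambda=3F_{\max}$, the Lagrange equations are
\begin{equation}\label{eq:lagr}
a_jx_{j-1}^2+2a_{j+1}x_jx_{j+1}=\lambda x_j,\qquad j=0,\dots,N,
\end{equation}
where the terms with $a_0$ and $a_{N+1}$ are absent. By induction every $x_j$ is positive. Solving the first $N$ equations in turn gives $x_j=R_j(x_0)$, where $R_1,\dots,R_N$ are real rational functions that do not depend on the maximizer. The rational function $s^2+\sum_jR_j(s)^2-1$ is positive for large $s$, so it has finitely many zeros. Hence there are finitely many such $x$.

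For each of them, $F(z)=H(x)$ exactly when $\arg z_j\equiv2\arg z_{j-1}$ modulo $2\pi$ for all $j$. As $z_N$ is real, this leaves $2^{N+1}$ choices of $\arg z_0$.
\end{proof}

This example is not yet useful for a reduction. Since $\lambda>3$, equation \eqref{eq:lagr} gives $x_j\le x_{j-1}^2$ for $j\ge2$, so the later digits of the angle are carried by doubly exponentially small coordinates. We will avoid this decay by keeping the first angle on its own circle and confining all later variables to a separate ball.

\section{Satisfiability as computation on the circle}\label{sec:circle}

Let
\[
\rho\coloneqq\frac{4+3i}{5},\qquad S:\TT\to\TT,\quad S(z)\coloneqq-\frac{2+\bar z}{2+z}.
\]

\begin{definition}[Circle circuit]
A \emph{circle circuit} has $K$ \emph{inputs} with values $u=(u_1,\dots,u_K)\in\TT^K$, followed by $M\ge1$ \emph{gates}. Inputs and gates are called \emph{nodes}. The value $\zeta_j=\zeta_j(u)\in\TT$ of gate $j$ is one of
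\[
\bar\zeta_\alpha,\qquad\rho\,\zeta_\alpha,\qquad\zeta_\alpha\zeta_\beta,\qquad S(\zeta_\alpha),
\]
where the \emph{parents} $\alpha$ and $\beta$ are earlier nodes, possibly equal. Inputs have level $0$, and the level $\lev(j)$ of a gate is one more than the largest level of its parents. The \emph{depth} is the largest level. One gate is designated as the output.
\end{definition}

In this section $[\theta,\theta']$ denotes the arc of $\TT$ running counterclockwise from angle $\theta$ to angle $\theta'$. We call a point \emph{true} if it lies in $[5^\circ,175^\circ]$ and \emph{false} if it lies in $[185^\circ,355^\circ]$. Some points are neither. Conjugation exchanges true and false points, and iterating $S$ pushes them towards two standard values.

\begin{lemma}\label{lem:sigma}
There is an iterate $\sigma=S\circ\dots\circ S$ such that:
\begin{enumerate}[\upshape (a)]
\item $\sigma(z)\in[120^\circ,240^\circ]$ for every $z\in\TT$;
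\item $\sigma(z)\in[180^\circ,240^\circ]$ if $\Im z\le0$;
\item $\sigma(z)\in[120^\circ,135^\circ]$ if $z$ is true, and $\sigma(z)\in[225^\circ,240^\circ]$ if $z$ is false.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\arg S(z)=180^\circ-2\arg(2+z)$, where $\arg(2+z)$ lies between $-30^\circ$ and $30^\circ$ and has the sign of $\Im z$. So $S$ maps the closed upper semicircle into $[120^\circ,180^\circ]$ and the closed lower semicircle into $[180^\circ,240^\circ]$. This gives (a) and (b) for every iterate.

Let $\omega=e^{2\pi i/3}$. On $\TT$ we have $S(z)=-(2z+1)/(z(z+2))$, and hence
\[
S(z)-\omega=-\frac{\omega(z-\omega)^2}{z(z+2)},\qquad S(z)-\bar\omega=-\frac{\bar\omega(z-\bar\omega)^2}{z(z+2)}.
\]
Thus applying $S$ squares the ratio $\lvert z-\omega\rvert/\lvert z-\bar\omega\rvert$. On the compact arc of true points this ratio is bounded by a constant less than $1$, so the iterates of $S$ converge to $\omega$ uniformly there. This gives the first half of (c) for a sufficiently high iterate. The second half follows from $S(\bar z)=\overline{S(z)}$.
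\end{proof}

We fix $\sigma$ from now on. It is computed by a constant number of gates.

\begin{proposition}[Satisfiability as a circle circuit]\label{prop:circuit}
There is an absolute integer constant $\kappa$ with the following property. Given a formula $\varphi$ of size $N$ and an integer $K\ge1$, one can construct, in time polynomial in $N$ and $K$, a circle circuit with $K$ inputs, at most $\kappa N$ gates, and depth $O(N/K+\log N)$, such that:
\begin{enumerate}[\upshape (i)]
\item if $\varphi$ is satisfiable, then $\Im\zeta_{\mathrm{out}}(u)\ge1/2$ for some $u\in\TT^K$;
\item if $\varphi$ is unsatisfiable, then $\Im\zeta_{\mathrm{out}}(u)\le-1/2$ for all $u\in\TT^K$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first build the connectives. Note that $36^\circ<\arg\rho<37^\circ$, and set
\[
\nand(z,z')\coloneqq\rho\,\sigma(z)\sigma(z').
\]
By Lemma~\ref{lem:sigma}, if $z$ and $z'$ are both true, then $\nand(z,z')\in[276^\circ,307^\circ]$ is false. If one of them is false and the other is any point of $\TT$, then $\nand(z,z')\in[21^\circ,157^\circ]$ is true. Define
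\[
z\wedge z'\coloneqq\overline{\nand(z,z')},\qquad z\vee z'\coloneqq\nand(\bar z,\bar z').
\]
Then $z\wedge z'$ is true if both arguments are true, and false if at least one is false. Likewise $z\vee z'$ is true if at least one argument is true, and false if both are false. These are the rules of Kleene's three-valued logic \cite{Kle}.

For the literals we use $\psi(z)\coloneqq\rho\,\sigma(z)$. If $z$ is true, then $\psi(z)\in[156^\circ,172^\circ]$ is true. If $\Im z\le0$, then $\psi(z)\in[216^\circ,277^\circ]$ is false.

Divide the variables of $\varphi$ into $K$ lists, possibly empty, each of length at most $\lceil N/K\rceil$. To the variable in position $j=0,1,2,\dots$ of list $l$ assign the value $w=u_l^{4^j}$. Each such value is obtained from the previous one in its list by two squarings. Represent the variable by $\psi(w)$ and its negation by $\psi(\bar w)$. Combine the literals of each clause with $\vee$, combine the clauses with a balanced binary tree of $\wedge$, and apply $\sigma$ to the root of the tree to get the output. The number of gates and the depth are as stated.

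Suppose $\varphi$ has a satisfying assignment. The true arc and the false arc are both longer than $90^\circ$, so each contains a fourth root of any given point of $\TT$. Working backwards along each list, we can therefore choose $u$ so that every $w$ is true or false as the assignment prescribes. Every satisfied literal is then represented by a true point. So every clause is true, the root is true, and $\zeta_{\mathrm{out}}\in[120^\circ,135^\circ]$.

Suppose $\varphi$ is unsatisfiable and let $u\in\TT^K$. Consider the assignment that makes a variable true exactly when its value has $\Im w>0$. Every literal violated by this assignment is represented by $\psi(z)$ with $\Im z\le0$, which is a false point. Some clause has all its literals violated. That clause is false, so the root is false and $\zeta_{\mathrm{out}}\in[225^\circ,240^\circ]$.
\end{proof}

\section{Hardness of CP over a torus times a ball}\label{sec:ball}

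Fix a circle circuit with $K$ inputs, $M$ gates, and depth $h$. We give each gate $j$ a complex variable $z_j$ and let these variables range over the ball
\[
\mathbb{B}\coloneqq\{z\in\CC^M:\lVert z\rVert\le M\}.
\]
The ball contains the vector $\zeta(u)\in\TT^M$ of correct gate values for every $u\in\TT^K$. The next result is the key step: a cubic can force $z=\zeta(u)$.

\begin{proposition}[Circle circuits as cubic penalties]\label{prop:penalty}
One can construct in polynomial time a cubic $p(u,z)$ with integer coefficients and $\lVert p\rVert_1\le(2M)^{O(h)}$ such that, for all $(u,z)\in\TT^K\times\mathbb{B}$,
\[
p(u,\zeta(u))=0,\qquad p(u,z)\ge\tfrac18\lVert z-\zeta(u)\rVert^2.
\]
\end{proposition}
\begin{proof}
If $\alpha$ is an input, we let $z_\alpha$ stand for the corresponding coordinate of $u$. For every node put $r_\alpha\coloneqq\lvert z_\alpha\rvert^2-1$. For each gate $j$ define a residual $e_j$ and a correction $c_j$ as follows:
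\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll}
\textsc{gate} & \textsc{residual} $e_j$ & \textsc{correction} $c_j$\\\hline
$\bar\zeta_\alpha$ & $z_j-\bar z_\alpha$ & $0$\\
$\rho\,\zeta_\alpha$ & $5z_j-(4+3i)z_\alpha$ & $0$\\
$\zeta_\alpha\zeta_\beta$ & $z_j-z_\alpha z_\beta$ & $r_\alpha r_\beta$\\
$S(\zeta_\alpha)$ & $(2+z_\alpha)z_j+2+\bar z_\alpha$ & $r_\alpha r_j$
\end{tabular}
\end{center}
In the last two rows the quartic part of $\lvert e_j\rvert^2$ is $\lvert z_\alpha\rvert^2\lvert z_\beta\rvert^2$ and $\lvert z_\alpha\rvert^2\lvert z_j\rvert^2$ respectively, which is also the quartic part of $c_j$. So in every row
\[
p_j\coloneqq\lvert e_j\rvert^2-c_j
\]
is a cubic with integer coefficients and $\lVert p_j\rVert_1=O(1)$. It vanishes when $u\in\TT^K$ and $z=\zeta(u)$.

Let $(u,z)\in\TT^K\times\mathbb{B}$. For every node put $d_\alpha\coloneqq\lvert z_\alpha-\zeta_\alpha(u)\rvert$, so that $d_\alpha=0$ at the inputs. Let $\delta_j$ be the largest $d_\alpha$ among the parents of gate $j$. We claim that
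\begin{equation}\label{eq:resid}
d_j\le\lvert e_j\rvert+2M\delta_j.
\end{equation}
For the first two rows this is the triangle inequality. For the last two it follows from the respective identities
\begin{align*}
e_j&=(z_j-\zeta_j)-(z_\alpha-\zeta_\alpha)z_\beta-\zeta_\alpha(z_\beta-\zeta_\beta),\\
e_j&=(2+\zeta_\alpha)(z_j-\zeta_j)+(z_\alpha-\zeta_\alpha)z_j+\overline{z_\alpha-\zeta_\alpha},
\end{align*}
since $\lvert2+\zeta_\alpha\rvert\ge1$ and every variable has modulus at most $M$. Squaring \eqref{eq:resid} gives
\[
\lvert e_j\rvert^2\ge\tfrac12d_j^2-4M^2\delta_j^2.
\]
At every node we also have $\lvert r_\alpha\rvert=(\lvert z_\alpha\rvert+1)\bigl\lvert\lvert z_\alpha\rvert-1\bigr\rvert\le2Md_\alpha$. Therefore
\[
\lvert c_j\rvert\le4M^2\delta_j\max(\delta_j,d_j)\le\tfrac14d_j^2+16M^4\delta_j^2,
\]
and so
\begin{equation}\label{eq:pj}
p_j\ge\tfrac14d_j^2-20M^4\delta_j^2.
\end{equation}

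Now set
\[
W\coloneqq160M^5,\qquad w_j\coloneqq W^{h-\lev(j)},\qquad p\coloneqq\sum_jw_jp_j,
\]
where the sum runs over the gates. A gate $\alpha$ is a parent of at most $M$ gates, each of weight at most $w_\alpha/W$, and the inputs have $d_\alpha=0$. Hence $\sum_jw_j\delta_j^2\le(M/W)\sum_jw_jd_j^2$. By \eqref{eq:pj},
\[
p\ge\Bigl(\frac14-\frac{20M^5}{W}\Bigr)\sum_jw_jd_j^2\ge\frac18\sum_jd_j^2.
\]
Finally, $\lVert p\rVert_1=O(MW^h)$.
\end{proof}

\begin{corollary}[Satisfiability as CP over a torus times a ball]\label{cor:ball}
For the circuit of Proposition~\ref{prop:circuit}, let $g\coloneqq4\Im z_{\mathrm{out}}-32p$. The maximum of $g$ over $\TT^K\times\mathbb{B}$ is at least $2$ if $\varphi$ is satisfiable, and at most $-1$ otherwise.
\end{corollary}
\begin{proof}
In the first case take $u$ from Proposition~\ref{prop:circuit}(i) and $z=\zeta(u)$. In the second case, with $s=\lVert z-\zeta(u)\rVert$, we have $g\le-2+4s-4s^2\le-1$.
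\end{proof}

\section{Hardness of CP over the sphere}\label{sec:sphere}

A ball is a projection of a sphere, so it remains to merge a product of spheres into one sphere. We use Nesterov's device \cite{Nes} of pairing a quadratic map with a new vector variable, applied to the Motzkin--Straus form \cite{MS} of a complete graph. We need a quantitative version.

\begin{lemma}\label{lem:lift}
Let $x=(x_1,\dots,x_\nu)$ be a real vector variable divided into $\nu\ge2$ blocks, let $P=\binom\nu2$, and let $q$ be a map into a Euclidean space such that
\begin{equation}\label{eq:q}
\lVert q(x)\rVert^2=\sum_{j<l}\lVert x_j\rVert^2\lVert x_l\rVert^2.
\end{equation}
With $y$ ranging over the target space of $q$, define
\[
\Pi\coloneqq\{x:\lVert x_1\rVert=\dots=\lVert x_\nu\rVert=1\},\qquad
\mathcal{E}\coloneqq\{(x,y):(\nu-1)\lVert x\rVert^2+\lVert y\rVert^2=3P\}.
\]
Then every $(x,y)\in\mathcal{E}$ satisfies
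\[
\langle y,q(x)\rangle\le P-\tfrac1{400}\dist(x,\Pi)^2.
\]
If $x\in\Pi$ and $y=q(x)$, then $(x,y)\in\mathcal{E}$ and $\langle y,q(x)\rangle=P$.
\end{lemma}
\begin{proof}
The last assertion is immediate from \eqref{eq:q}. For $(x,y)\in\mathcal{E}$ put
\[
s_j=\lVert x_j\rVert^2,\qquad s=\frac1\nu\sum_js_j,\qquad\Delta=\sum_j(s_j-s)^2,\qquad\eta=1-\frac{\langle y,q(x)\rangle}P.
\]
Then $\lVert y\rVert^2=P(3-2s)$, so $0\le s\le3/2$, and $\lVert q(x)\rVert^2=Ps^2-\Delta/2$. By the Cauchy--Schwarz inequality,
\[
(1-\eta)^2\le(3-2s)\Bigl(s^2-\frac\Delta{2P}\Bigr)=1-(s-1)^2(2s+1)-(3-2s)\frac\Delta{2P}.
\]
It follows that
\begin{equation}\label{eq:eta}
(s-1)^2+(3-2s)\frac\Delta{2P}\le2\eta.
\end{equation}
Note that $\nu\le\nu^2\le4P$. If $\eta\le1/32$, then \eqref{eq:eta} gives $s\le5/4$, so $3-2s\ge1/2$ and
\[
\sum_j(s_j-1)^2=\nu(s-1)^2+\Delta\le4P\Bigl((s-1)^2+\frac\Delta{4P}\Bigr)\le8P\eta.
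\]
If $\eta>1/32$, then
\[
\sum_j(s_j-1)^2\le(\nu s)^2+\nu\le3\nu^2\le12P\le384P\eta.
\]
In both cases $\dist(x,\Pi)^2=\sum_j(\sqrt{s_j}-1)^2\le\sum_j(s_j-1)^2\le400P\eta$.
\end{proof}

Each component of $q$ costs one new variable. To reduce their number we use the classical Hurwitz--Radon construction \cite{Sha}. For $j=1,\dots,\ell$ let
\[
\Gamma_j\coloneqq\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes\begin{bmatrix}1&0\\0&1\end{bmatrix}^{\otimes(\ell-j)}.
\]
These $2^\ell\times2^\ell$ integer matrices are symmetric, square to the identity, and anticommute. So for $\xi\in\R^\ell$ and $v\in\R^{2^\ell}$,
\begin{equation}\label{eq:HR}
\lVert(\xi_1\Gamma_1+\dots+\xi_\ell\Gamma_\ell)v\rVert^2=\lVert\xi\rVert^2\lVert v\rVert^2.
\end{equation}

\begin{theorem}[Satisfiability as spherical CP]\label{thm:sphere}
There is an absolute constant $a\ge1$ with the following property. Given integers $n$ and $b$ and a formula $\varphi$ of size $N$ with
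\[
a\log^2n\le b\le n,\qquad N\le\sqrt{bn}/a,
\]
one can construct, in time polynomial in $n$, a $b$-bit cubic form $F$ on $\R^n$ and an integer $0<\tau<2^b$ such that the maximum of $F$ over $\Sph^{n-1}$ is at least $\tau+3$ if $\varphi$ is satisfiable, and at most $\tau-3$ otherwise.
\end{theorem}
\begin{proof}
All implied constants below are absolute and independent of $a$. Let $\ell$ be the least integer with $2^\ell>2\kappa N$, and set
\[
C\coloneqq\bigl\lceil\sqrt{n/b}\,\bigr\rceil,\qquad K\coloneqq C\ell.
\]
Then $2^\ell=O(N)$ and $\log N\le\ell=O(\log n)$. The hypotheses give
\begin{equation}\label{eq:param}
CN\le2n/a,\qquad N/C\le b/a,\qquad K^2=O(n/a).
\end{equation}
Take the circuit of Proposition~\ref{prop:circuit} with $K$ inputs, and the cubic $g$ of Corollary~\ref{cor:ball}.

\emph{Step 1: a cubic form on a product of spheres.} Let $x=(u_1,\dots,u_K,t,v)$ consist of the $\nu=K+2$ blocks $u_j\in\CC$, $t\in\R$, and $v\in\R^{2^\ell}$. Then $\Pi=\TT^K\times\{-1,1\}\times\Sph^{2^\ell-1}$. Let $z(v)\in\CC^M$ be $M$ times the vector of the first $2M$ coordinates of $v$. As $2^\ell>2M$, the map $v\mapsto z(v)$ takes the unit sphere onto $\mathbb{B}$. Put
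\[
\tilde g(u,v)\coloneqq g(u,z(v)),\qquad\mu\coloneqq\lVert\tilde g\rVert_1+1,\qquad G(x)\coloneqq t^3\tilde g(u/t,v/t)+\mu t^3.
\]
Then $G$ is a cubic form with integer coefficients. On $\Pi$ it is negative when $t=-1$, and equals $\tilde g+\mu>0$ when $t=1$. Hence
\begin{equation}\label{eq:G}
\max_\Pi G=\mu+\max_{\TT^K\times\mathbb{B}}g.
\end{equation}

\emph{Step 2: the quadratic map.} We define $q$ by listing its components. First take all products of two real coordinates of $(u,t)$ that lie in different blocks. Next divide the $2K+1$ real coordinates of $(u,t)$ into $2C+1$ groups of size at most $\ell$. For each group, padded with zeros to a vector $\xi\in\R^\ell$, take the $2^\ell$ components of $(\xi_1\Gamma_1+\dots+\xi_\ell\Gamma_\ell)v$. By \eqref{eq:HR}, the squares of the components of the second kind add up to $\lVert(u,t)\rVert^2\lVert v\rVert^2$. So $q$ satisfies \eqref{eq:q}.

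By \eqref{eq:param}, the vectors $x$ and $y$ together have $O(K^2+CN)=O(n/a)$ coordinates. This is at most $n$ when $a$ is large. In particular $\nu\le n$ and $M\le n$.

\emph{Step 3: a cubic form on an ellipsoid.} The ball $\lVert x\rVert^2\le3\nu/2$ contains $\Pi$ and the projection of $\mathcal{E}$ to the $x$-coordinates. The gradient of a cubic monomial has norm at most $3\lVert x\rVert^2$, so $G$ is Lipschitz on this ball with constant $L\coloneqq5\nu\lVert G\rVert_1$. Define the cubic form
\[
F_0(x,y)\coloneqq200L^2\langle y,q(x)\rangle+G(x).
\]
Let $(x,y)\in\mathcal{E}$ and $s=\dist(x,\Pi)$. By Lemma~\ref{lem:lift},
\[
F_0(x,y)\le200L^2P-\tfrac12L^2s^2+\max_\Pi G+Ls\le200L^2P+\max_\Pi G+\tfrac12.
\]
The same lemma shows that $F_0$ takes the value $200L^2P+\max_\Pi G$ on $\mathcal{E}$. Put $\tau_0\coloneqq200L^2P+\mu$. By \eqref{eq:G} and Corollary~\ref{cor:ball}, the maximum of $F_0$ over $\mathcal{E}$ is at least $\tau_0+2$ if $\varphi$ is satisfiable, and at most $\tau_0-1/2$ otherwise.

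\emph{Step 4: integer coefficients on the unit sphere.} The form
\[
F_1(x,y)\coloneqq F_0\bigl(\sqrt{3\nu/2}\,x,\sqrt{3P}\,y\bigr)
\]
has the same maximum on the unit sphere as $F_0$ has on $\mathcal{E}$. Add unused variables until there are $n$. This does not change the maximum, because a cubic form has the same maximum on the unit ball as on the unit sphere.

Each coefficient of $8n^3F_1$ is, up to sign, the square root of a known rational number, so it can be rounded to an integer with error at most $1$ in polynomial time. Let $F$ be the rounded form and $\tau\coloneqq8n^3\tau_0$. There are at most $n^3$ monomials, so $\lvert F-8n^3F_1\rvert\le n^3$ on $\Sph^{n-1}$. Thus $F_{\max}\ge\tau+15n^3$ if $\varphi$ is satisfiable, and $F_{\max}\le\tau-3n^3$ otherwise.

It remains to count bits. The integer $\tau$ and the coefficients of $F$ are at most $n^{O(1)}(2M)^{O(h)}$ in absolute value, where $h=O(N/K+\log N)$ and $\log(2M)\le\ell$. By \eqref{eq:param}, their bit length is
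\[
O(h\ell+\log n)=O(N/C+\log^2n)=O(b/a),
\]
which is less than $b$ when $a$ is large.
\end{proof}

With $b=n$, the theorem turns a formula of size $N$ into a cubic form in $O(N)$ variables with coefficients of $O(N)$ bits. We record the consequences for some related problems. The \emph{spectral norm} of a tensor $T\in\R^{n\times n\times n}$ is the maximum of $T(x,y,z)$ over unit vectors $x,y,z$. A form $H$ is \emph{hyperbolic} in direction $e$ if $H(e)\ne0$ and $s\mapsto H(w+se)$ has only real roots for every real $w$.

\begin{corollary}[Spherical CP and its relatives need exponential time]\label{cor:tensor}
Assume ETH. There is a $c>0$ such that none of the following can be decided in time $O(2^{cn})$, even when all input numbers are rationals of $O(n)$ bits:
\begin{enumerate}[\upshape (i)]
\item whether the maximum of a cubic form over $\Sph^{n-1}$ exceeds a given number;
\item whether the spectral norm of a symmetric $n\times n\times n$ tensor exceeds a given number;
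\item whether a cubic form in $n+1$ variables is hyperbolic in a given direction;
\item whether a cubic plus a positive multiple of $\lVert x\rVert^4$ takes a value below a given number on $\R^n$;
\item whether $I-y_1A_1-\dots-y_nA_n$ is positive semidefinite for all $\lVert y\rVert\le1$, where $A_1,\dots,A_n$ are symmetric $n\times n$ matrices.
\end{enumerate}
\end{corollary}
\begin{proof}
For large $N$, Theorem~\ref{thm:sphere} applies with $b=n=\lceil aN\rceil$, and $\varphi$ is satisfiable exactly when $F_{\max}>\tau$. So (i) follows from \eqref{eq:ETH}.

Let $T$ be the symmetric tensor with $T(x,x,x)=F(x)$. By Banach's theorem \cite{Ban}, the spectral norm of a symmetric tensor is the maximum of $\lvert T(x,x,x)\rvert$ over unit vectors, which here is $F_{\max}$. This gives (ii). It also gives (v), with $A_j$ the $j$th slice of $T/\tau$.

For (iii) we follow Saunderson \cite{Sau}. The polynomial $s^3-3s+2\theta$ has only real roots exactly when $\lvert\theta\rvert\le1$. Hence $\tau s^3-3\tau s\lVert x\rVert^2+2F(x)$ is hyperbolic in the direction $(s,x)=(1,0)$ exactly when $F_{\max}\le\tau$.

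For (iv), minimizing along rays shows that $3\tau\lVert x\rVert^4-4F(x)$ has minimum $-F_{\max}^4/\tau^3$. This is below $-\tau$ exactly when $F_{\max}>\tau$.
\end{proof}

The functions in (iv) are the local models used by third-order regularization methods \cite{BGMST}.

\section{Hardness for Stiefel manifolds and the orthogonal group}\label{sec:stiefel}

A column of $X\in\V(k,n)$ ranges over a sphere in $\R^n$. The orthogonality between columns lets us find a much larger sphere.

\begin{proposition}[Spherical CP as Stiefel CP]\label{prop:stiefel}
Let $1\le k\le n$ and $n\ge2$. Put $d=n$ if $k\le3$, and $d=m(n-3m)$ with $m=\lfloor k/4\rfloor$ if $k\ge4$. Then $kn/28\le d\le kn$. Given a cubic form $F$ on $\R^d$ with integer coefficients, one can construct in polynomial time a cubic $f$ on $\R^{n\times k}$ with integer coefficients such that $\lVert f\rVert_1\le n^{O(1)}\lVert F\rVert_1^2$ and
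\[
\max_{\Sph^{d-1}}F\le\max_{\V(k,n)}f\le\max_{\Sph^{d-1}}F+1.
\]
\end{proposition}
\begin{proof}
If $k\le3$, apply $F$ to the first column, as in \cite{LLY}. Let $k\ge4$. The bounds on $d$ follow from $k/7\le m\le k/4$ and $n-3m\ge n/4$. Write the first $2m$ columns of $X$ as
\[
\begin{bmatrix}X_1&X_2\end{bmatrix}=\begin{bmatrix}T&B\\A&A'\\C&D'\\D&C'\end{bmatrix},
\]
where $A,A'\in\R^{(n-3m)\times m}$ and the other blocks are $m\times m$. Identify $\R^{(n-3m)\times m}$ with $\R^d$, and define
\begin{gather*}
E(X)\coloneqq(2T-I,\;A'-A,\;D,\;D',\;8\tr B+1),\\
f(X)\coloneqq F(4A)-\bigl(256m\lVert F\rVert_1\bigr)^2\lVert E(X)\rVert^2.
\end{gather*}
As $E$ is affine, $f$ is a cubic, and its coefficients satisfy the stated bound.

For the first inequality, choose $A$ so that $4A$ is a unit vector maximizing $F$. Set $T=I/2$, $A'=A$, $B=-2A^\tp A$, $D=D'=0$, and
\[
C=(\tfrac34I-A^\tp A)^{1/2},\qquad C'=(I-B^\tp B-A^\tp A)^{1/2}.
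\]
The square roots exist since $\lVert A\rVert=1/4$ and $\lVert B\rVert\le1/8$. Then $X_1^\tp X_1=X_2^\tp X_2=I$ and $X_1^\tp X_2=B/2+A^\tp A=0$, so these columns extend to some $X\in\V(k,n)$. As $\tr B=-1/8$, we get $E(X)=0$ and $f(X)=F_{\max}$.

For the second inequality, let $X\in\V(k,n)$ and $x=4A$. Every block has norm at most $\sqrt m$. The equation $\langle X_1,X_2\rangle=0$ can be written
\[
\tfrac1{16}-\lVert A\rVert^2=\tfrac12\langle2T-I,B\rangle+\tfrac1{16}(8\tr B+1)+\langle A,A'-A\rangle+\langle C,D'\rangle+\langle D,C'\rangle.
\]
Hence $\bigl\lvert\lVert x\rVert^2-1\bigr\rvert\le64\sqrt m\,\lVert E(X)\rVert$. Since $\lVert x\rVert\le4\sqrt m$, and $s^3-1\le2s(s^2-1)$ for $s\ge1$, we obtain $\lVert x\rVert^3\le1+512m\lVert E(X)\rVert$. Also $0\le F_{\max}\le\lVert F\rVert_1$. With $\theta=256m\lVert F\rVert_1\lVert E(X)\rVert$, it follows that
\[
f(X)\le F_{\max}\lVert x\rVert^3-\theta^2\le F_{\max}+2\theta-\theta^2\le F_{\max}+1.\qedhere
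\]
\end{proof}

\begin{corollary}[Satisfiability as Stiefel CP]\label{cor:reduction}
There is an absolute integer constant $a'$ with the following property. Given integers $1\le k\le n$ and $b$ and a formula $\varphi$ of size $N$ with
\[
a'\log^2(kn)\le b\le kn,\qquad N\le\sqrt{bkn}/a',
\]
one can construct, in time polynomial in $n$, a $b$-bit cubic $f$ and an integer $\tau$ such that the maximum of $f$ over $\V(k,n)$ is at least $\tau+3$ if $\varphi$ is satisfiable, and at most $\tau-2$ otherwise.
\end{corollary}
\begin{proof}
Take $a'\ge56a$. Since $N\ge2$, the hypotheses force $kn\ge2$ and so $b\ge a'$. Let $d$ be as in Proposition~\ref{prop:stiefel} and $b'=\lfloor b/28\rfloor\ge b/56$. Then $a\log^2d\le b'\le d$ and $\sqrt{b'd}\ge\sqrt{bkn}/40\ge aN$. Apply Theorem~\ref{thm:sphere} with $d$ and $b'$ in place of $n$ and $b$, and then Proposition~\ref{prop:stiefel}. The resulting cubic has $\lVert f\rVert_1\le n^{O(1)}2^{2b'}$, which is less than $2^b$ when $a'$ is large.
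\end{proof}

We can now prove the main result.

\begin{theorem}[Stiefel CP needs exponential time]\label{thm:main}
Assume ETH. There is a $c>0$ such that the following holds for every regime $k=k(n)$ and all rational $\beta,\gamma\in(0,1]$. With $b=\lceil\gamma(kn)^\beta\rceil$, no algorithm solves $b$-bit CP over $\V(k,n)$ in time
\[
O\bigl(2^{c\sqrt{bkn}}\bigr).
\]
In particular, $kn$-bit CP over $\V(k,n)$ cannot be solved in time $O(2^{ckn})$, and $n^2$-bit CP over $\O(n)$ cannot be solved in time $O(2^{cn^2})$.
\end{theorem}
\begin{proof}
Let $c=\delta/(4a')$ with $\delta$ as in \eqref{eq:ETH}, and suppose such an algorithm exists. Given a formula of size $N$, find the least $n$ with $\sqrt{bkn}\ge a'N$. When $n$ increases by one, each of $kn$ and $b$ grows by a factor of at most $4$. So $\sqrt{bkn}\le4a'N$, and in particular $n=O(N^2)$. Also $b\le kn$, and $n\to\infty$ as $N\to\infty$, so $b\ge a'\log^2(kn)$ for all large $N$.

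Corollary~\ref{cor:reduction} therefore applies, and any number within $1$ of $f_{\max}$ decides whether the formula is satisfiable. The total time is $N^{O(1)}+O(2^{4a'cN})=O(2^{\delta N})$, contradicting \eqref{eq:ETH}.
\end{proof}

Under the stronger assumption of ETH, the next result extends the nonexistence of an FPTAS in \cite[Theorem~7.2]{LLY} from polynomial time to all times subexponential in the dimension.

\begin{corollary}[No subexponential approximation scheme]\label{cor:scheme}
Assume ETH and let $k=k(n)$ be a regime. No approximation scheme for cubics over $\V(k,n)$ runs in time $2^{o(kn)}(s/\varepsilon)^{O(1)}$, where $s$ is the input size.
\end{corollary}
\begin{proof}
Suppose a scheme runs in time $2^{o(kn)}(s/\varepsilon)^r$. Choose a rational $\gamma\in(0,1]$ with $r\gamma<c\sqrt\gamma$ and let $b=\lceil\gamma kn\rceil$. A nonzero $b$-bit cubic has size $n^{O(1)}$ and satisfies $f_{\max}-f_{\min}\le2\lVert f\rVert_1\le n^{O(1)}2^b$. With $\varepsilon=1/(2\lVert f\rVert_1)$, the scheme solves $b$-bit CP in time $2^{(r\gamma+o(1))kn}$. Since $\sqrt{bkn}\ge\sqrt\gamma\,kn$, this contradicts Theorem~\ref{thm:main}.
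\end{proof}

A polynomial on $\V(k,n)$, applied to the first $k$ columns of an orthogonal matrix, defines a function on $\O(n)/\O(n-k)$ with the same coefficients and the same values. So both lower bounds also hold in this quotient model.

\section{The exponent is optimal}\label{sec:upper}

The matching upper bounds follow directly from known algorithms. We include the short argument.

\begin{lemma}[Upper bounds]\label{lem:upper}
Fix a degree $r$ and let $n\ge2$. The maximum over $\V(k,n)$ of a $b$-bit polynomial of degree at most $r$ can be found to additive error $1$:
\begin{enumerate}[\upshape (a)]
\item in time $2^{O(kn)}b^{O(1)}$;
\item in time $n^{O(k^2)}b^{O(1)}$ if $r=2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an integer $\tau$, we have $f_{\max}\ge\tau$ exactly when
\begin{equation}\label{eq:feas}
\lVert X^\tp X-I\rVert^2+(f(X)-\tau-s^2)^2
\end{equation}
has a real zero $(X,s)$. As $\lvert f_{\max}\rvert\le\lVert f\rVert_1$, bisection needs $O(b+\log n)$ such tests. Whether a $b$-bit polynomial of bounded degree in $m$ variables has a real zero can be decided in time $2^{O(m)}b^{O(1)}$ \cite{Ren}. This gives (a).

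If $r=2$, then \eqref{eq:feas} is a quadratic polynomial composed with a quadratic map $\R^{kn+1}\to\R^{k^2+1}$. Grigoriev and Pasechnik \cite[Theorem~1.2]{GP} decide the existence of a real zero of such a composition, for a map $\R^m\to\R^l$ with $b$-bit data, using $(2m)^{O(l)}$ arithmetic operations on integers of $(2m)^{O(l)}b$ bits. This gives (b).
\end{proof}

By (a), the exponent $kn$ in Theorem~\ref{thm:main} is optimal up to a constant factor. It would remain so for any fixed degree and any coefficient length polynomial in $n$. By (b), degree three cannot be lowered to two when $k=o(n/\log n)$.

The bounds in Corollary~\ref{cor:tensor} are tight for the same reason. Each problem there, or its complement, asks whether a bounded number of polynomial inequalities of bounded degree in $O(n)$ variables has a real solution; for hyperbolicity one uses the discriminant. The algorithm of \cite{Ren} decides this in time $2^{O(n)}$ times a polynomial in the input size.

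\section{Conclusion}

Under ETH, and at high accuracy, the complexity of polynomial optimization over $\V(k,n)$ with fixed $k$ has a single jump. It is polynomial in degrees one and two, and $2^{\Theta(n)}$ in every fixed degree from three on. In every regime, cubics already attain the exponent of general real algebraic algorithms up to a constant factor. The square root in Nesterov's reduction is thus a feature of that reduction and not of the problem.

\subsection*{Future work} Our tight bound uses coefficients of $\Theta(kn)$ bits, and we do not know the right exponent for much shorter ones. The bound $2^{\Omega(\sqrt{bkn})}$ depends on the length of the composition formula \eqref{eq:HR}, and shorter real formulas would improve it. The main case left open is inverse-polynomial accuracy: can the maximum of a cubic form on $\Sph^{n-1}$ be found to relative error $n^{-r}$ in time $2^{o(n)}$ for every fixed $r$?

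\end{document}
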